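# Mesh dependence of outer approximation with alternating inequalities for parabolic control problems with switching constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchheim, Grütering and Meyer proved that their outer approximation algorithm for parabolic control with switching constraints converges in function space, however fast the time grid is refined. Their implementation uses a different cut than their theorem, namely a most violated *alternating* inequality. We determine the worst-case mesh dependence of this rule for one switch, at most two switchings and a positive Tikhonov parameter. On a grid of width $h$, a fixed tolerance is reached after $O(h^{-2})$ cuts. We construct a fixed instance on which, after two cuts on a fixed coarse grid and with unfavourable tie-breaking, $h^{-2+o(1)}$ cuts are needed. Consequently, for nested uniform grids with $h_k\asymp k^{-\beta}$, convergence of all runs is guaranteed if and only if $\beta\le 1/2$. A second instance needs $\Omega(h^{-1})$ cuts under every tie-breaking. This smaller order is exact when violations are divided by the Euclidean norm of the cut, and the threshold then becomes $\beta\le1$.

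## 1 Introduction

We study the number of cutting planes needed to solve the convexified control problem

$$
\text{(PC)}\qquad
\begin{aligned}
\min\quad & f(u)=\tfrac12\|y-y_{\rm d}\|_{L^2(Q)}^2+\tfrac\alpha2\|u-\tfrac12\|_{L^2(0,T)}^2\\
\text{s.t.}\quad & \partial_ty-\Delta y=u(t)\psi(x)\ \text{ in }Q=\Omega\times(0,T),\\
& y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0,\qquad u\in\overline{\operatorname{conv}}\,D .
\end{aligned}
$$

Here $\Omega$ is a bounded Lipschitz domain, $\alpha>0$, $\psi\in H^{-1}(\Omega)$, $y_0\in L^2(\Omega)$ and $y_{\rm d}\in L^2(Q)$. The set $D$ consists of the binary controls that are off before time $0$ and switch at most twice, that is, of the indicator functions of intervals. This is the constraint used in the experiments of [2]. We write $u^\star$ for the unique minimizer.

The algorithm of [2] cuts off each iterate by an inequality for its averages on a time grid. By [2, Thm. 3.2], it converges for all nested quasi-uniform grids with $h_k\to0$, provided that each cut is most violated among *all valid inequalities with coefficients in $[-1,1]$*. In [2, Sect. 5], this step is carried out by the linear-time separation algorithm of Buchheim and Hügging [4], which returns a most violated *alternating* inequality.

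The two rules differ. For the averages $w=(1,1,0,0,1,1)$, no alternating inequality is violated by more than $1$. The valid inequality $w_1+w_2-w_3-w_4+w_5+w_6\le2$ is violated by $2$. We ask how far the convergence theorem extends to the implemented rule, and obtain the following worst-case answer.

| Alternating inequality chosen by | Cuts on a grid of width $h$ | All runs with $h_k\asymp k^{-\beta}$ converge iff |
|---|---|---|
| largest violation, as in [2, Sect. 5] | $h^{-2+o(1)}$ | $\beta\le1/2$ |
| largest violation divided by Euclidean norm | $\Theta(h^{-1})$ | $\beta\le1$ |

The counts refer to a fixed small tolerance for the respective measure of violation. The lower bound in the first row uses a particular tie-breaking and two initial cuts on a fixed grid. The bound $\Omega(h^{-1})$ holds for both rules without these restrictions. In all lower bounds the data stay fixed as $h\to0$.

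The method is a version of Kelley's algorithm [6]. The closest upper bound we know is the $O(1/k)$ estimate of Oustry and Cerulli [7, Thms. 5 and 6] for strongly convex semi-infinite programs. Its constant is of order $h^{-2}$ for the discretization of (PC). Our upper bounds are elementary variants for changing grids.

The contribution lies in the lower bounds. The standard ones for the dual Frank–Wolfe method rest on sparsity, see, e.g., [8], and stop when the iteration count reaches the dimension. Our linear bound adapts the related idea that information advances by one coordinate per step [9, Sect. 2.1]. The almost quadratic bound has to reuse the same grid cells many times. Kelley's method is known to be exponentially slow on a purpose-built nonsmooth function [9, Sect. 3.3], but here the polytope is prescribed and the objective is one fixed strongly convex functional. We know of no earlier iteration lower bound for the approach of [1, 2, 3].

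The bounds concern this separation scheme and not the problem itself. The extended formulation in [5] needs no separation. For elliptic problems with a total variation constraint, [10] obtains convergence in function space by regularizing the separation problem.

Section 2 fixes notation and describes a family of instances. Section 3 contains the algorithm and the upper bounds. The lower bounds are proved in Sections 4 and 5, and Section 6 derives the thresholds.

## 2 Preliminaries

All grids are uniform. A width is *dyadic* if it equals $2^{-n}$ with $n\in\mathbb N_0$. Let $\Pi_hu\in\mathbb R^N$, $N=T/h$, be the vector of cell averages of $u$. Put $U=\{u\in L^2(0,T):0\le u\le1\}$, and let $\operatorname{clip}$ denote the projection of $\mathbb R$ onto $[0,1]$.

A vector $a\in\{-1,0,1\}^N$ is *alternating* if its nonzero entries read $+1,-1,\dots,-1,+1$. We write $|a|$ for its Euclidean norm, identify it with a step function, and set
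$$a[u]=a^\top\Pi_hu=h^{-1}\int_0^Tau\,dt .$$
The *alternating inequalities* are $a[u]\le1$.

With $w_0=0$, the forms $a^\top w$ are exactly the sums $\sum_{i\in A}(w_i-w_{i-1})$ with $1\in A\subseteq\{1,\dots,N\}$. Hence, for $w\ge0$,
$$
\max_{a\text{ alternating}}a^\top w=\operatorname{var}^+(w):=\sum_{i=1}^N(w_i-w_{i-1})^+ .\tag{2.1}
$$
We use two known facts.

- We have $\operatorname{conv}\Pi_h(D)=\{w\in[0,1]^N:\operatorname{var}^+(w)\le1\}$; see [1, 4] and [5, Sect. 4].
- For nested grids with $h_k\to0$, a control $u$ lies in $\overline{\operatorname{conv}}\,D$ if and only if $\Pi_{h_k}u\in\operatorname{conv}\Pi_{h_k}(D)$ for all $k$ [2, Thm. 2.2].

Choosing one subcell of each cell in all possible ways also gives the following.

**(A)** An alternating functional $a[\cdot]$ is an average of alternating functionals of the same norm on any refinement of its grid.

We next describe our instances, with $T\ge1$ and arbitrary $\Omega$ and $\alpha$. Let $\varphi$ be an $L^2$-normalized Dirichlet eigenfunction of $-\Delta$ with eigenvalue $\nu$. Given $\bar u\in U$ and a Lipschitz function $c$ with $c(T)=-\frac12$, set
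$$
\kappa=\frac{e^{-2\nu T}}{100\,T^2},\qquad \psi=\sqrt{\kappa\alpha}\,\varphi,\qquad y_0=0,\qquad
y_{\rm d}=S\bar u-\sqrt{\alpha/\kappa}\,\big(\nu(c+\tfrac12)-c'\big)\varphi .
$$
Here $(Su)(t)=\psi\int_0^te^{-\nu(t-s)}u(s)\,ds$ is the state. Integration by parts gives
$$
f'(u)=\alpha\,(u+c_u),\qquad c_u:=c+K(u-\bar u),
$$
where $K=\alpha^{-1}S^*S$ has the kernel
$$
K(t,s)=\kappa\int_{\max(s,t)}^Te^{-\nu(2\tau-s-t)}\,d\tau .\tag{2.2}
$$
We call $c_u$ the *cost*. Since $0\le K(t,s)\le\kappa T$ and $|\partial_tK(t,s)|\le\kappa(1+\nu T)$,
$$
\max\{\|Kz\|_\infty,\|(Kz)'\|_\infty\}\le\frac{\|z\|_{L^1}}{100\,T}.\tag{2.3}
$$
In particular, $|c_u-c|\le0.01$ and $|c_u'-c'|\le0.01$ for all $u\in U$.

**Lemma 2.1.** *For these data the following hold.*

*(a) Let $u\in U$ satisfy $a_j[u]\le1$ for $j\le k$, where the $a_j$ may belong to different grids. Let $\lambda_j\ge0$ vanish whenever $a_j[u]<1$, and define the* load *$\Phi=-\sum_j\lambda_ja_j$. If $u=\operatorname{clip}(\Phi-c_u)$, then $u$ minimizes $f$ over $U$ subject to these inequalities.*

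*(b) If $u$ minimizes $f$ over $U$ subject to constraints that do not involve its values on a set $E$, then $u=\operatorname{clip}(-c_u)$ on $E$.*

*Proof.* In (a), every feasible $v$ satisfies $\int(u+c_u-\Phi)(v-u)\ge0$ and $\int\Phi(v-u)\ge0$. Adding these gives $f'(u)(v-u)\ge0$. Part (b) is the variational inequality for variations supported in $E$. ∎

The condition in (a) reads $\Phi\le c_u$ where $u=0$, and $\Phi\ge c_u+1$ where $u=1$.

## 3 Outer approximation with alternating inequalities

Let $h_1\ge h_2\ge\cdots$ be the widths of nested grids.

**Algorithm 1.** Let $u^0$ minimize $f$ over $U$. For $k=1,2,\dots$:

1. Choose an alternating vector $a_k$ on the grid of width $h_k$ that maximizes
$$\text{(V)}\quad a[u^{k-1}]-1\qquad\text{or}\qquad\text{(E)}\quad (a[u^{k-1}]-1)/|a| .$$
Let $e_k$ be the positive part of the maximum.
2. If $e_k>0$, add the cut $a_k[u]\le1$.
3. Let $u^k$ minimize $f$ over $U$ subject to all cuts added so far.

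A *run* is a sequence of admissible choices under one fixed rule. Rule (V) is the one used in [2, Sect. 5].

**Theorem 3.1.** *For arbitrary data, put $\Gamma=2(f(u^\star)-f(u^0))/\alpha$. Every run satisfies*
$$
\sum_kh_k^2e_k^2\le T\,\Gamma\quad\text{under (V)},\qquad\sum_kh_ke_k^2\le\Gamma\quad\text{under (E)}.
$$
*If $h_k\to0$, then $u^k\to u^\star$ in $L^2(0,T)$, provided that $\sum h_k^2=\infty$ under (V) or $\sum h_k=\infty$ under (E).*

*Proof.* For $j\ge k$, the control $u^j$ is feasible for the $k$-th subproblem. Strong convexity gives
$$\tfrac\alpha2\|u^j-u^k\|_{L^2}^2\le f(u^j)-f(u^k).$$
As $f(u^j)\le f(u^\star)$, the iterates converge to some $u^\infty$ with $f(u^\infty)\le f(u^\star)$, and $\sum_k\|u^k-u^{k-1}\|_{L^2}^2\le\Gamma$. If $e_k>0$, then
$$
a_k[u^{k-1}]-1\le a_k[u^{k-1}-u^k]\le|a_k|\,h_k^{-1/2}\,\|u^k-u^{k-1}\|_{L^2}.
$$
Together with $|a_k|^2\le T/h_k$, this proves both estimates.

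If the respective series diverges, then $\liminf e_k=0$. Let $a$ be alternating on one of the grids. By (A), $a[u^{k-1}]-1\le|a|\,e_k$ for all large $k$, so $a[u^\infty]\le1$. Thus $u^\infty$ is feasible for (PC) and equals $u^\star$. ∎

## 4 A linear lower bound for every tie-breaking

**Theorem 4.1.** *Let $T=4$. For every $\Omega$ and $\alpha>0$ there are data such that every run on dyadic grids, under (V) or (E), satisfies*
$$\|u^k-u^0\|_{L^1}\le17\sum_{j\le k}h_j .$$
*As long as $\sum_{j\le k}h_j\le10^{-4}$ and $k\ge1$, we have $e_{k+1}>1/4$ and $\|u^k-u^\star\|_{L^1}\ge1/16$.*

*Proof.* Let $\bar u$ interpolate the values $0.1,\,0.9,\,0.1,\,0.9,\,0.5$ at $t=0,\dots,4$ linearly, and put $c=-\bar u$. Then $u^0=\bar u$. We show by induction that the first $k$ cuts are supported in
$$\Sigma_k=\Big\{t\in(0,4):\operatorname{dist}(t,\mathbb Z)\le2\sum_{j\le k}h_j\Big\}.$$

Suppose this holds for $k$. By Lemma 2.1(b) and (2.3), we have $u^k=\bar u-K(u^k-\bar u)$ outside $\Sigma_k$, and this function is strictly monotone on each component of the complement. Consider a cell of width $h_{k+1}$ that is not contained in $\Sigma_{k+1}$. It lies in one such component together with both neighbours, so its average is strictly between theirs.

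Suppose a violated alternating vector has entry $+1$ on this cell. Move the entry to the neighbour with the larger average, cancelling a $-1$ there if present. The result is alternating, has larger violation, and has no larger norm. An entry $-1$ is treated symmetrically. Hence the next cut vanishes on this cell, which completes the induction.

Now (2.3) yields
$$\|u^k-\bar u\|_{L^1}\le16\sum_{j\le k}h_j+0.01\,\|u^k-\bar u\|_{L^1},$$
which proves the first claim.

For the second, let $a$ have the entries $+1,-1,+1$ on the cells of width $1/8$ ending at $1,2,3$. Then $a[\bar u]=1.55$, so $a[u^k]\ge1.55-8\cdot17\cdot10^{-4}>1.5$. The assertions follow from (A) and $a[u^\star]\le1$. ∎

## 5 An almost quadratic lower bound

**Theorem 5.1.** *Let $T=16$, and let $\Omega$ and $\alpha>0$ be arbitrary. There is a function $\omega(h)=h^{2-o(1)}$, as $h\to0$, with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, for each dyadic $\eta\le\delta$, there are data satisfying (a) and (b).*

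*(a) Every $v\in U$ that satisfies all alternating inequalities of some dyadic grid, in particular $v=u^\star$, has*
$$\|v-u^0\|_{L^1}\ge1,\qquad f(v)-f(u^0)\ge\alpha/6 .$$

*(b) For every sequence of dyadic widths $\eta=h_1=h_2\ge h_3\ge\cdots$ there is a run under (V) such that*
$$
e_k\ge1,\qquad\|u^k-u^0\|_{L^1}\le\varepsilon,\qquad f(u^k)-f(u^0)\le\alpha\varepsilon
$$
*for all $k\ge1$ with $\sum_{j\le k}\omega(h_j)\le\delta$.*

In the construction, the control has two pulses, and the ends of the first one advance by one cell at a time. This accounts for one factor $h^{-1}$.

Between the pulses the control vanishes, so a most violated inequality may have additional entries there. These allow the next iterate to satisfy the cut by cheap small spikes instead of moving the pulse. We arrange the spikes as the digits of a counter, which delays one advance for $h^{-1+o(1)}$ iterations and can then be used again.

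### 5.1 The instance

Let $c$ be the continuous function given by the following table and by linear interpolation in between.

| $t$ | $[0,1]$ | $[2,3]$ | $4-\eta$ | $[4,5]$ | $[6,7]$ | $[8,9]$ | $[10,11]$ | $[12,13)$ | $13$ | $[14,15]$ | $16$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $c$ | $-20$ | $-50$ | $-20$ | $20$ | $50$ | $16$ | $13$ | $e^{2-1/(13-t)}$ | $0$ | $-50$ | $-\frac12$ |

Let $\bar u=\mathbf 1_{(0,4-\eta)}$ on $(0,13)$ and $\bar u=\operatorname{clip}(-c)$ on $(13,16)$. The data are those of Section 2. For $u\in U$ put
$$
\theta(u)=\int_0^5e^{\nu s}(u-\bar u)\,ds,\qquad M(u)=\theta(u)+\int_5^{13}u\,ds .
$$

The counter needs very accurate costs, although the heat equation couples all times. The next lemma reduces this requirement to keeping $\theta$ nonnegative and $M$ small.

**Lemma 5.2.** *Let $u\in U$ satisfy $\theta(u)\ge0$ and $u=\operatorname{clip}(-c_u)$ on $(13,16)$. Then*
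$$0\le c_u-c\le M(u)\ \text{ on }(5,13),\qquad\|u-\bar u\|_{L^1(13,16)}\le M(u).$$
*Moreover, $u$ is nondecreasing on $(13,14)$, equals $1$ on $[14,15]$, and is nonincreasing on $(15,16)$.*

*Proof.* Write $M=M(u)$, and let $g_1,g_2$ be the restrictions of $u-\bar u$ to $(0,13)$ and $(13,16)$. By (2.2), $K(t,s)=e^{\nu s}K(t,0)$ for $s\le t$. For $t\ge5$ we therefore have
$$
(Kg_1)(t)=\theta(u)K(t,0)+\int_5^{13}K(t,s)u(s)\,ds .
$$
This lies in $[0,\kappa TM]$, and it is at least $3\kappa e^{-2\nu T}M$ if $t\le13$.

Since $\operatorname{clip}$ is nonexpansive, $|g_2|\le\kappa T(M+\|g_2\|_{L^1})$. Hence $\|g_2\|_{L^1}\le6\kappa TM$ and $|Kg_2|\le6\kappa^2T^2M$. The estimates follow from the choice of $\kappa$. The last assertion follows from (2.3). ∎

### 5.2 Windows and patterns

Fix $h=2^{-n}\le\eta$. Throughout, $\eta$ is small, so that $n$ is large. Put
$$
r=\lfloor\sqrt n\rfloor,\qquad G=2^r,\qquad d=r-5 .
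$$
Then
$$2^{d+1}\le G,\qquad G^dh\le G^{-5},\tag{5.1}$$
and $G$ grows faster than every power of $n$.

For the *levels* $i=0,\dots,d$ define
$$
\gamma_i=G^{-i},\qquad m_i=100\,(2G)^i,\qquad\rho_i=2^i/m_i=\gamma_i/100 .
$$
Level $i$ has $R_i$ *windows* $W_{i,1},\dots,W_{i,R_i}$, where
$$R_0=2,\qquad R_i=R:=2\lfloor G/(20n^2)\rfloor\quad(i\ge1).$$
Each window is an interval made up of $m_i$ *groups* of $18$ consecutive cells. Its nominal cost is
$$
c_{0,j}=10+3j,\qquad c_{i,j}=(1+\tfrac1n)\gamma_{i-1}+3j\gamma_i\quad(i\ge1).
$$
Thus $c_{i,j+1}-c_{i,j}=3\gamma_i$ on every level.

The windows $W_{0,1}\subset[10,11]$ and $W_{0,2}\subset[8,9]$ are chosen anew for each use of the counter. For $i\ge1$, the window $W_{i,j}$ is fixed. It starts with the cell containing the point of $(12,13)$ at which $c=c_{i,j}$.

**Lemma 5.3.** *For $i\ge1$, the window $W_{i,j}$ lies in $(12,13)$. On it, $|c-c_{i,j}|\le\rho_i/4$ and $c\ge\gamma_{i-1}$. These windows are pairwise disjoint, also for different $n$.*

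*Proof.* Let $I\subset(12,13)$ be the interval on which $|c-c_{i,j}|\le\rho_i/4$. Since $3R/G\le0.3/n^2$,
$$1+\frac1n<\frac c{\gamma_{i-1}}<1+\frac1{n-1}\quad\text{on }I .$$
As $\gamma_{i-1}$ is a power of two, any value of $c$ on $I$ determines $n$, then $i$, and then $j$. So these intervals are disjoint.

On $I$ we have $|c'|=c\,(2-\ln c)^2\le2\gamma_{i-1}n^2$. Hence $I$ extends by at least $1/(800\,Gn^2)$ to both sides of the point where $c=c_{i,j}$. By (5.1), the window has length $18m_ih\le1800\,G^{-4}$, so it is contained in $I$. ∎

Number the cells of each group $1,\dots,18$. A *word* $x\in\{2,4,\dots,16\}^{m_i}$ *marks* cell $x_g$ of group $g$ in every window of level $i$.

For each $i\ge1$, fix $h^{-2}$ words such that any two agree in at most $m_i/4$ positions. They exist by the usual random coding argument. Indeed, by Hoeffding's inequality two random words fail this condition with probability at most $e^{-m_i/32}<h^4$.

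Given a word, a window can be filled with entries in two ways.

- An *open* window has $-1$ on each marked cell, $+1$ on its left neighbour, and $0$ elsewhere.
- A *closed* window has $+1$ on each marked cell and $0$ on its two neighbours. It has $-1$ on all other even cells and $+1$ on all other odd cells.

In both cases, the nonzero entries of each group read $+1,-1,\dots,+1,-1$. For $1\le j\le R_i+1$, the *pattern* $z_j$ closes the windows $W_{i,1},\dots,W_{i,j-1}$, opens the other windows of level $i$, and vanishes elsewhere. Note that
$$z_1+z_{R_i+1}\ge-1 .\tag{5.2}$$

### 5.3 The run

An *anchor* is a cell of the current grid in $[2,3]$, $[6,7]$ or $[14,15]$. Anchors and level-0 windows are allocated from left to right, disjoint from those allocated before. There are two kinds of *basic vectors*, each with two new anchors.

- The *filling vector* of a cell $F\subset[4,5]$ has $+1$ on an anchor in $[2,3]$, $-1$ on $F$, and $+1$ on an anchor in $[14,15]$.
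- The *clearing vector* of a cell $F\subset[0,1]$ has $+1$ on $F$, $-1$ on an anchor in $[6,7]$, and $+1$ on an anchor in $[14,15]$.

The counter is the following recursive procedure.

**Delay$(i,b)$.** If $i=0$, take new windows and any word. If $i\ge1$, take a word of level $i$ not yet used on this grid. Let $z_1,\dots,z_{R_i+1}$ be its patterns. For $j=1,\dots,R_i+1$, perform *step $j$*:

- if $j$ is even and $i<d$, call Delay$(i+1,\,b+z_j)$;
- otherwise, add the cut $b+z_j$.

If $b$ is a filling vector, all cuts of Delay$(0,b)$ are alternating. Their number $L(h)$ satisfies
$$(R/2)^d\le L(h)\le2+(R+1)^d\le G^d.$$
Hence $\log_2L(h)=n-O(\sqrt n\log n)$. We define
$$\omega(h)=h/L(h)=h^{2-o(1)}.$$

The run starts with two cuts of width $\eta$. Put $J=(4-\eta,4)$, $F_1=(4,4+\eta)$ and $F_2=(4+\eta,4+2\eta)$. The cut $a_1$ is the filling vector of $F_1$. The cut $a_2$ has the entries $-1,+1,-1$ on $J,F_1,F_2$, and $+1$ on new anchors in $[2,3]$ and $[14,15]$.

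We then set $(p,q)=(0,4+2\eta)$ and proceed in *moves*. Let $h$ be the width of the next iteration.

1. If $\theta(\mathbf 1_{(p+h,q)})\ge0$, add the clearing vector of $(p,p+h)$ and increase $p$ by $h$.
2. Otherwise, let $b$ be the filling vector of $(q,q+h)$. If the next $L(h)$ iterations all have width $h$, execute Delay$(0,b)$; this is a *slow* move. If not, add the single cut $b$. Afterwards, increase $q$ by $h$.

Thus $\theta(\mathbf 1_{(p,q)})\ge0$ at all times, and $\theta(\mathbf 1_{(p,q)})\le e^\nu h$ during a slow move.

We check that there is enough room. Let $X$ be the length of $(4-\eta,q)$ plus the width of the current move. A completed slow move contributes $h=L(h)\omega(h)$ to $X$. On each grid there are fewer than $L(h)$ other filling moves, and $hL(h)\le G^{-5}$. Up to iteration $k$, we therefore have
$$
X\le4\eta+\sum_{j\le k}\omega(h_j)+\sum_{n\ge\log_2(1/\eta)}2^{-5\lfloor\sqrt n\rfloor},\qquad p\le e^{5\nu}X .\tag{5.3}
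$$
The second inequality follows from $\theta\ge0$.

In the range of Theorem 5.1(b), both bounds tend to zero with $\delta$. For small $\delta$, all cleared cells thus lie in $[0,1]$ and all filled cells in $[4,5]$. In each of their intervals, the anchors occupy length at most $p+X<1$ and the level-0 windows at most $1800X<1$. Finally, each grid sees at most $h^{-1}L(h)\le h^{-2}$ calls, so the words suffice.

### 5.4 The iterates

A call of Delay is *running* if it has added its first cut but not its last. At any time, either no call is running or there is exactly one on each of the levels $0,\dots,l$, for some $l$.

Let $j_i\in\{1,\dots,R_i\}$ be the last completed step of the running call on level $i$. Then $j_i$ is odd for $i<l$. Let $B_i$ be the union of the cells of $W_{i,j_i}$ marked by this call.

**Proposition 5.4.** *In the range of Theorem 5.1(b), the cuts above form a run under (V) with $e_k\ge1$. For $k\ge2$, the iterate $u^k$ is the minimizer of $f$ over all $u\in U$ with*
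$$
u=\mathbf 1_{(p,q)}\ \text{ on }(0,13)\setminus\bigcup_iB_i,\qquad h^{-1}\!\int_{B_i}u=2^i\quad(i=0,\dots,l).\tag{5.4}
$$
*If no call is running, there are no sets $B_i$.*

*Proof.* We verify Lemma 2.1(a) for each claimed iterate $u$. All of them have $\theta(u)\ge0$ and are unconstrained within $U$ on $(13,16)$, so Lemma 5.2 applies. In particular, $c_u\ge0$ on $(4,13)$, while $c_u<-1$ on $(0,4-\eta)$. The part of $u$ on $(13,16)$ contributes exactly $1$ to $\operatorname{var}^+$. On an anchor, every load of modulus at most $44$ is admissible.

*Step 1: the start.* Let $u$ minimize $f$ over $U$ subject to $u=\bar u$ on $(0,13)\setminus J$. Lemma 2.1 with zero load shows $u=u^0$. Moreover, $a_1[u^0]=2=\operatorname{var}^+(\Pi_\eta u^0)$.

Next, let $u$ minimize $f$ subject to $u=\bar u+\mathbf 1_{F_1}$ on $(0,13)\setminus J$. The multiplier $22$ on $a_1$ shows $u=u^1$. If $w_J$ is its average on $J$, then
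$$a_2[u^1]=3-w_J=\operatorname{var}^+(\Pi_\eta u^1)\ge2.$$
By (2.1), both cuts are admissible under (V).

From now on, let $k\ge2$ and let $u$ be the minimizer subject to (5.4).

*Step 2: the shape of the spikes.* Suppose a call is running. By (5.1),
$$M(u)\le(e^\nu+2^{d+1})h\le2Gh\le\rho_d/4 .$$
Lemmas 5.2 and 5.3 give
$$|c_u-c_{i,j}|\le\rho_i/2\quad\text{on all current windows }W_{i,j}.\tag{5.5}$$

On $B_i$, the function $u$ is the $L^2$-projection of $-c_u$ onto the $[0,1]$-valued functions of mean $\rho_i$. Hence $u=\operatorname{clip}(\pi_i-c_u)$ on $B_i$ for some constant $\pi_i$. Comparing this formula with the mean and using (5.5), we obtain
$$
c_{i,j_i}\le\pi_i\le c_{i,j_i}+2\rho_i,\qquad u\le2\rho_i\ \text{ on }B_i .\tag{5.6}
$$

*Step 3: feasibility.* We claim that $z[u]\le0$ for every pattern $z$ of a finished call.

By disjointness of the windows, $z[u]=0$ unless $z$ belongs to the current grid and to a level $i$ with $1\le i\le l$. In that case its word shares at most $m_i/4$ marked cells with $B_i$. By (5.6), the averages of $u$ on these cells sum to at most $2^{i-1}$, which is half of the total on $B_i$. If $W_{i,j_i}$ is open in $z$, then $z\le0$ on $B_i$. If it is closed, then $z=+1$ on the shared cells and $z=-1$ on the rest of $B_i$. The claim follows in both cases.

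The cuts $a_1,a_2$ and the basic vectors of completed moves have value $1$ at $u$. Hence all cuts of completed moves are satisfied.

Let $b_i$ be the argument of the running call on level $i$. Its patterns satisfy
$$z_j[u]=-2^i\quad(j\le j_i),\qquad z_{j_i+1}[u]=2^i .$$
Since $b_0[u]=2$ and $b_{i+1}=b_i+z_{j_i+1}$, we get $b_i[u]=1+2^i$. Thus
$$(b_i+z_j)[u]=1\qquad(j\le j_i).\tag{5.7}$$
Every cut added so far in the current move is one of these vectors plus patterns of finished calls. So $u$ satisfies all cuts.

*Step 4: multipliers for completed moves.* Put the multiplier $44$ on $a_1$, $22$ on $a_2$, and $22$ on each completed move consisting of a single cut. For each completed slow move, put $11$ on its first cut and $11$ on its last cut. All these cuts are tight.

The resulting load is $-22$ on $(0,p)$ and $22$ on $(4-\eta,q)$. By (5.2), it is at most $11$ on old level-0 windows, where $c_u\ge13$. It has modulus at most $44$ on anchors and vanishes elsewhere. If no call is running, Lemma 2.1(a) now gives $u=u^k$.

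*Step 5: multipliers for the current move.* We treat the levels in the order $i=l,\dots,0$. Let $\mu_i$ be the total multiplier assigned on levels $i,\dots,l$, with $\mu_{l+1}=0$.

Let $o$ be the largest odd number not exceeding $j_i$. We put a multiplier $\lambda_i$ on each of the cuts $b_i+z_1$ and $b_i+z_o$, adding the two if $o=1$. Both are tight by (5.7). The pattern $z_{o+1}$ receives a total weight $\tau_i$, as follows.

- **$j_i$ is odd.** All cuts already weighted in this step contain $z_{o+1}$. Set
$$\tau_i=\mu_{i+1},\qquad\lambda_i=(\pi_i+\tau_i)/2,\qquad\text{so that }\mu_i=\pi_i+2\mu_{i+1}.$$
- **$j_i$ is even.** Then $i=l$. Set
$$\tau_l=2\gamma_l,\qquad\lambda_l=(\pi_l-\tau_l)/2>0,\qquad\text{so that }\mu_l=\pi_l.$$
If $l=d$, put $\tau_l$ on the tight cut $b_l+z_{o+1}$. If $l<d$, split it equally between the first and last cuts of the call on level $l+1$ that has just finished. These are tight because $u$ vanishes on that level. By (5.2), they create a load of at most $\gamma_l$ there, and $c_u\ge\gamma_l$ by Lemmas 5.2 and 5.3.

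For $i\ge1$ we have $\pi_i\le1.1\gamma_{i-1}$. Downward induction then gives $\mu_i\le1.2\gamma_{i-1}$. It follows that $\tau_i\le1.2\gamma_i$ in the odd case and that $\mu_0\le17$. The basic vector $b_0$ therefore creates admissible loads on its anchors and on $(q,q+h)$, where $c_u>19$.

It remains to check the windows of each level $i\le l$. There the load is $-\lambda_i(z_1+z_o)-\tau_iz_{o+1}$, with the following values.

| Cells | $j_i=o$ | $j_i=o+1$ |
|---|---|---|
| marked, in $W_{i,j}$ with $j<o$ | $-\tau_i$ | $-\tau_i$ |
| marked, in $W_{i,o}$ | $\pi_i$ | $\pi_i-4\gamma_i$ |
| marked, in $W_{i,j}$ with $j>o$ | $\le\pi_i+2.4\gamma_i$ | $\pi_i$ |
| unmarked | $\le\pi_i/2+2\gamma_i$ | $\le\pi_i/2+2\gamma_i$ |

On $B_i$ the load equals $\pi_i$, as required. On all other cells of this level $u=0$, so the load must not exceed $c_u$.

For marked cells this holds because $c_u\ge0$ and, by (5.5) and (5.6),
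$$c_u\ge\pi_i+\big(3(j-j_i)-0.03\big)\gamma_i\quad\text{on }W_{i,j}.$$
On unmarked cells, the load is below $11$ if $i=0$, where $c_u\ge13$. It is at most $0.55\gamma_{i-1}+2\gamma_i\le\gamma_{i-1}\le c_u$ if $i\ge1$. Lemma 2.1(a) gives $u=u^k$.

*Step 6: the next cut is most violated.* If no call is running, then $\operatorname{var}^+(\Pi_{h_{k+1}}u)=2$. The next cut is a basic vector, possibly plus a pattern on which $u$ vanishes, so its value is $2$.

Otherwise, $u$ vanishes on both neighbours of every cell of $B_i$, and
$$\operatorname{var}^+(\Pi_hu)=2+\sum_{i\le l}2^i=1+2^{l+1}.$$
The next cut is $b_l+z_{j_l+1}$, possibly plus a pattern of level $l+1$, on which $u$ vanishes. By Step 3, its value is also $1+2^{l+1}$. In both cases, (2.1) shows that the cut is admissible under (V), with violation at least $1$. ∎

*Proof of Theorem 5.1.* For (a), let $a=\mathbf 1_{[2,3]}-\mathbf 1_{[6,7]}+\mathbf 1_{[14,15]}$ on the grid of width $1$. Then $a[u^0]=2$, while $a[v]\le1$ by (A). Hence $\|v-u^0\|_{L^1}\ge1$ and $\|v-u^0\|_{L^2}^2\ge1/3$. Strong convexity gives the bound on $f$.

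For (b), Proposition 5.4 and Lemma 5.2 yield
$$\|u^k-\bar u\|_{L^1}\le p+X+2M(u^k),\qquad M(u^k)\le e^{5\nu}X+Gh ,$$
where $G$ and $h$ refer to the current grid. By (5.1) and (5.3), these bounds tend to zero with $\delta$, uniformly in the stated range of $k$. The same holds for $k=0$. Since $\|f'(u)\|_\infty\le52\alpha$ on $U$, the claim follows for small $\delta$. Outside this range, the run is continued arbitrarily. ∎

## 6 Admissible refinement rates

**Corollary 6.1.** *Fix a tolerance in $(0,\frac14]$, and stop Algorithm 1 when $e_k$ is at most this tolerance.*

*(a) Let $h_k=h$ for all $k\ge3$. Under (V), every run on a fixed instance stops after $O(h^{-2})$ iterations. There are a fixed instance and fixed widths $h_1=h_2$ for which, as $h\to0$ through dyadic values, some run needs $h^{-2+o(1)}$ iterations.*

*(b) Let $h_k=h$ for all $k$. Under (E), every run on a fixed instance stops after $O(h^{-1})$ iterations. On the instance of Theorem 4.1, every run under either rule needs $\Omega(h^{-1})$ iterations for dyadic $h$.*

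*Proof.* The upper bounds follow from Theorem 3.1, and the lower bounds from Theorems 5.1 and 4.1. ∎

**Corollary 6.2.** *Let $\beta>0$. Consider the assertion that $u^k\to u^\star$ in $L^2(0,T)$ for all instances of (PC), all nested uniform grids with $h_k\asymp k^{-\beta}$, and all runs. Under (V), it holds if and only if $\beta\le1/2$. Under (E), it holds if and only if $\beta\le1$.*

*Proof.* Sufficiency is Theorem 3.1. For necessity, let $h_k$ be the largest dyadic width not exceeding $\min\{\eta,k^{-\beta}\}$. For small dyadic $\eta$ we have $h_1=h_2=\eta$.

If $\beta>1/2$, dominated convergence gives $\sum_k\omega(h_k)\to0$ as $\eta\to0$. For small $\eta$, Theorem 5.1 with $\varepsilon=1/2$ then provides a run with $\|u^k-u^\star\|_{L^1}\ge1/2$ for all $k$.

If $\beta>1$, then $\sum_kh_k\to0$ as $\eta\to0$, and Theorem 4.1 applies to all $k$. ∎

The grids in these counterexamples satisfy all grid hypotheses of [2, Thm. 3.2], and a violated cut is found in every iteration. That theorem therefore depends on maximizing over all normalized valid inequalities. Maximizing over a complete linear description of the polytope is not enough.

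*Remark 6.3 (ties).* The run in Section 5 uses additional entries on plateaus of the iterate. Arbitrarily small errors in the averages can force these choices. Indeed, let $a$ be a maximizer for $w$, with index set $A$ as in Section 2. Choose $w'\in(0,1)^N$ whose increments are positive on $A$ and negative elsewhere. For every $t\in(0,1)$, the vector $a$ is the unique maximizer for $(1-t)w+tw'$.

For exact iterates and a rule that selects only one index per plateau, our results place the worst case between $\Omega(h^{-1})$ and $O(h^{-2})$. We leave its order open.
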